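\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{argmax}
\begin{document}
\title{Unspoken Criteria: The Optimal Regret of Coactive Learning\\ under Changing Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The criteria that a user has in mind change while a recommender is learning
from her. We determine what this costs in Coactive Learning. Let $W$ be the
matrix of the weights that she gives to each criterion in each round. For
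every $W$, the optimal dimension-free regret is of the order of its nuclear
norm. No learner does better, and one learner that knows neither $W$ nor the
criteria attains this rate up to the square root of a logarithm. When the
contexts are known in advance, we find the minimax regret exactly, for every
finite model of awareness. For a user who keeps discovering criteria it is
$\frac2\pi\sqrt T\ln T+O(\sqrt T)$, whereas the usual perceptron can suffer
$T^{3/4}$. It follows that critiques save only a logarithmic factor when
awareness simply grows, and can save polynomial or exponential factors when it
depends on the context.
\end{abstract}

\section{Introduction}

In Coactive Learning \citep{sj} a system proposes a configuration, the user
edits it into a better one, and the system learns from the edit. The standard
guarantee assumes that one utility function lies behind all the edits.
Behavioral research suggests instead that people construct their preferences
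in the course of choosing \citep{payne,slovic}. A traveller may not think about
walking distances until she is shown an exhausting itinerary, and may think
about shade only when planning for July.

\citet{tdp} proposed Coactive Critiquing for such users. Their system can ask
why an edit was made, and turns the answer into a new feature. Their analysis,
however, covers growth in what the \emph{system} knows. The user edits
according to her complete utility from the first round, and the regret bound
contains an uncontrolled term for the features not yet acquired. The questions
that motivate the method therefore remain. How well can one learn from a user
whose own criteria come and go? And how much is gained by having her state
them?

In this paper we answer both questions in the dimension-free setting of the
original coactive bound. Criteria are unknown directions in an arbitrarily rich
embedding of the configurations. Each has an unknown weight and an unknown
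\emph{trigger}, which determines when the user attends to it. Our main result
is that the regret is governed by the nuclear norm $\|W\|_*$ of the
round-by-criterion weight matrix. The lower bound holds for each $W$
separately, even if $W$ is disclosed. The upper bound holds for all $W$ at
once, with adversarial contexts and noisy edits. We also give the exact
minimax regret for any finite family of triggers on a known context sequence,
and a perceptron that attains it. The resulting rates over $T$ rounds are as
follows.

\begin{center}
\begin{tabular}{lll}
\hline
A criterion is active & No critiques (minimax) & Criteria stated\\
\hline
from some round onwards & $\frac2\pi\sqrt T\ln T+O(\sqrt T)$ & $O(\sqrt T)$\\
on a halfspace of contexts in $\bbR^k$, $k\ge2$ & $\Theta(T^{1-1/(2k)})$ & $O(\sqrt{T\log T})$\\
on a conjunction of $n$ context bits & $2\,(1.144\ldots)^n\sqrt T$ & $O(\sqrt{nT})$\\
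\hline
\end{tabular}
\end{center}

After reviewing related work, we present the model and the general theorems in
the Method section. The Evaluation section derives the rates in the table.
Proofs are in the appendices.

\section{Related Work}

The preference perceptron has regret $O(\sqrt T)$ in any dimension
\citep{sj}. Recent work on online inverse optimization obtains bounds that
depend on the dimension rather than on the horizon, for a user who optimizes a
fixed utility \citep{cai,sakaue,gupta}. Feature elicitation \citep{brv} and
discriminative feature feedback \citep{ddrs} also assume a fixed target.

Changing targets are the subject of dynamic regret. The optimal bound in terms
of the path length $P$ is $O(\sqrt{T(1+P)})$ \citep{zlz}. This gives $T^{3/4}$
for a user who discovers one criterion per round, and can be vacuous when
criteria switch with the context. Multiscale methods \citep{dgs,zcp} are
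better suited to the first case, at the price of logarithmic factors.
Perceptrons and gradient methods that couple tasks or rounds through a fixed
matrix are due to \citet{ccg} and \citet{jo}, and our minimax learner has this
form. To our knowledge, the lower bound for every $W$, the exact optimality of
this learner, and the adaptation to an unknown $W$ are new.

We borrow several tools. Our minimax value is a factorization norm. Such
norms, and their dual descriptions, are well known in differential privacy and
discrepancy theory \citep{enu,mnt}. The logarithm for growing awareness is that
of triangular truncation and of the Rademacher--Menshov theorem \citep{kp}. The
square-root factorization that gives its constant is known
\citep{bennett,fhu,huu}. Our adaptive learner uses a vector-valued form of the
self-normalized potential of \citet{dkl} and \citet{aps}. Its analysis uses
volume sampling \citep{drvw}, in the random-size form of \citet{dkm}.

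\section{Method}

For a matrix with singular values $s_1\ge s_2\ge\cdots$, the operator,
Frobenius and nuclear norms are $\|\cdot\|_{op}=s_1$,
$\|\cdot\|_F=(\sum_j s_j^2)^{1/2}$ and $\|\cdot\|_*=\sum_j s_j$. We write
$\ip XY=\tr(X^\top Y)$. Unmarked vector norms are Euclidean.

\paragraph{Changing awareness.}
Configurations have a known embedding $\phi(x)\in\bbR^d$ with
$\|\phi(x)\|\le R$. None of our bounds depends on $d$. The user has $m$
criteria $\rho_i(x)=\ip{v_i}{\phi(x)}$ with weights $w^*\in\bbR^m$. The matrix
$V$ with rows $v_i$ satisfies $\|V\|_{op}\le1$. Orthonormal criteria are the
basic example. The condition says that the usual bound $R$ on the length of the
user's feature vector holds on the whole ball of radius $R$.

Criterion $i$ has a trigger $a_i$, taken from a known family $\calA$ of $N$
functions from contexts to $[0,1]$. In round $t$ the learner sees a context
$z^t$ and a finite catalogue $\calX^t$, and recommends $x^t\in\calX^t$. The
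user's current utility is
\begin{equation}\label{eq:utility}
u^t(x)=\sum_{i=1}^m W_{ti}\,\rho_i(x),\qquad W_{ti}=w_i^*\,a_i(z^t).
\end{equation}
She replies with $\bar x^t\in\calX^t$. The learner does not know $m$, $V$,
$w^*$ or the $a_i$. Following \citet{sj}, we fix $\alpha\in(0,1]$ and define
the slacks $\xi^t$ by
$$u^t(\bar x^t)-u^t(x^t)=\alpha\Big(\max_{x\in\calX^t}u^t(x)-u^t(x^t)\Big)-\xi^t .$$
The regret is $\Reg_T=\sum_{t\le T}(\max_{x\in\calX^t}u^t(x)-u^t(x^t))$. We say
that a learner \emph{achieves} a bound $U$ if, on every run,
$$\Reg_T\le\frac{2R}{\alpha}\,U+\frac1\alpha\sum_{t=1}^T\xi^t .$$
Since this is required run by run, the triggers may be chosen in hindsight. In
particular, the user may become aware of a criterion because of what she is
shown. We call her \emph{precise} if $\bar x^t$ always maximizes $u^t$, so that
one can take $\alpha=1$ and $\xi^t=0$.

If all triggers equal $1$, the preference perceptron achieves
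$\|w^*\|\sqrt T$ \citep{sj}. In that case $W$ has rank one and the bound is
$\|W\|_*$. We now show that this is the right expression in general.

\paragraph{The cost of unspoken criteria.}
We begin with the lower bound.

\begin{thm}\label{thm:lower}
Fix any $W\in\bbR^{T\times m}$ and $d\ge T$. For every deterministic learner,
even one that knows $W$, there are two-item catalogues and a precise user with
weight matrix $W$ such that $\Reg_T=2R\|W\|_*$. For every randomized learner
there is such a user with $\bbE\,\Reg_T\ge R\|W\|_*$.
\end{thm}

Matching this bound is difficult because $\|W\|_*$ reflects correlations among
the triggers that this particular user has, on contexts that have not arrived
yet. Treating the triggers separately gives bounds of order
$\|w^*\|_1\sqrt T$, which can be larger by a factor of nearly $\sqrt m$.

Algorithm~\ref{alg} works with a collection of \emph{models}. Model $j$
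supplies a vector $b_j^t\in\bbR^{k_j}$ at the start of round $t$, and has a
prior weight $\pi_j>0$, with $\sum_j\pi_j\le1$. Each model predicts the next
edit by ridge regression on these vectors. The predictions are then combined,
with more weight on models that have explained more of the past edits. For the
next theorem we take one model for each tuple $(a_1,\dots,a_k)\in\calA^k$ with
$1\le k\le2T$, and set
\begin{equation}\label{eq:models}
b^t=T\cdot\big(a_1(z^t),\dots,a_k(z^t)\big),\qquad \pi=(2N)^{-k}.
\end{equation}

\begin{algorithm}[t]
\caption{\label{alg}Coactive Learning with a mixture of awareness models. The
ratio $\sinh(r)/r$ is read as $1$ at $r=0$.}
\begin{algorithmic}[1]
\State $A_j\gets I_{k_j}$ and $S_j\gets0\in\bbR^{k_j\times d}$, for all $j$
\For{$t=1,\dots,T$}
 \For{every model $j$}
  \State $\Phi_j\gets\exp\big(\tfrac12\tr(S_j^\top A_j^{-1}S_j)\big)/\sqrt{\det A_j}$
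  \State $A_j\gets A_j+b_j^t(b_j^t)^\top$, and then $h_j\gets S_j^\top A_j^{-1}b_j^t$
 \EndFor
 \State $\theta^t\gets\sum_j\pi_j\Phi_j\,e^{-\|h_j\|^2/2}\,\frac{\sinh\|h_j\|}{\|h_j\|}\,h_j$
 \State recommend $x^t\in\argmax_{x\in\calX^t}\ip{\theta^t}{\phi(x)}$ and receive $\bar x^t$
 \State $\Delta_t\gets(\phi(\bar x^t)-\phi(x^t))/(2R)$
 \State $S_j\gets S_j+b_j^t\Delta_t^\top$, for all $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:universal}
Given only $\calA$, $R$ and $T$, Algorithm~\ref{alg} with the models
\eqref{eq:models} achieves
$$90\sqrt{\ln(2TN)}\;\|W\|_*+2\|w^*\|$$
for every user and every adaptively chosen sequence of contexts and catalogues.
\end{thm}

The last term is at most $2\|W\|_*$ for Boolean triggers, once criteria that
are never active are dropped. The factor $\sqrt{\ln N}$ cannot be removed. To
see this, take $T$ distinct contexts, $\calA=\{0,1\}^T$, $d=1$,
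$v_1=v_2=1/\sqrt2$ and $w^*=(2,-1)$. Let $a_1$ be uniformly random and
$a_2\equiv1$. The better of the items $\pm R$ is then a fresh coin toss in
each round. The expected regret is $\Omega(RT)$, while $\|W\|_*=O(\sqrt T)$ and
$T=\log_2N$.

\paragraph{The exact minimax regret.}
The collection \eqref{eq:models} is exponentially large. If the contexts are
known in advance, a much simpler learner is optimal in the worst case. Identify
each trigger with the vector $(a(z^1),\dots,a(z^T))$, and let
\begin{equation}\label{eq:gamma}
\Gamma(\calA)=\max_p\ \tr\Big[\Big(\sum_{a\in\calA}p_a\,aa^\top\Big)^{1/2}\Big],
\end{equation}
where $p$ ranges over distributions on $\calA$. The objective is concave.
Since $WW^\top=\sum_i(w_i^*)^2a_ia_i^\top$, the value $\Gamma(\calA)$ is the
largest $\|W\|_*$ among users with $\|w^*\|\le1$.

For a positive semidefinite $T\times T$ matrix $K$, the \emph{$K$-perceptron}
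recommends a maximizer of $\ip{\theta^t}{\phi(x)}$ with
$\theta^t=\sum_{s<t}K_{ts}\Delta_s$, where $\Delta_s$ is as in
Algorithm~\ref{alg}. By \emph{minimax regret} we mean the best worst-case
regret of a deterministic learner against precise users with $\|w^*\|\le1$ and
$R=1$, over all $d$, $m$ and catalogues.

\begin{thm}\label{thm:minimax}
Let $p$ attain the maximum in \eqref{eq:gamma} and let
$K=(\sum_ap_aaa^\top)^{1/2}$. The $K$-perceptron achieves
$\Gamma(\calA)\|w^*\|$. The minimax regret is exactly $2\Gamma(\calA)$, and
randomization can reduce it by a factor of at most two.
\end{thm}

\paragraph{Adding critiques.}
Suppose now that the user states each criterion, by revealing $v_i$, at the end
of the first round in which it is active. She reveals neither its weight nor
its trigger. The nuclear norm then disappears from the bound, by an application
of the $p$-norm perceptron of \citet{gls}.

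\begin{prop}\label{prop:named}
If criteria are stated, a learner achieves
$\big(1+\sqrt{e(1+2\ln N)}\big)\|w^*\|\sqrt T$, for adaptively chosen contexts
and catalogues.
\end{prop}

\section{Evaluation}

We evaluate the general bounds on three families of triggers.

\paragraph{Growing awareness.}
Let the context be the round number, and let the triggers be the steps
$a_\tau(t)=\mathbf 1[t\ge\tau]$. Thus the user discovers criteria at arbitrary
times and never forgets them. Put
\begin{equation}\label{eq:kernel}
c_k=4^{-k}\binom{2k}{k},\qquad K_{ts}=\sum_{r=1}^{\min(s,t)}c_{t-r}\,c_{s-r}.
\end{equation}
These weights do not depend on $T$. Since $c_k\sim(\pi k)^{-1/2}$, a recent
edit receives a weight of about $\frac1\pi\ln\frac t{t-s}$, so the learner
forgets logarithmically. To describe the trade-off with user effort, we also
let the learner call \emph{critique sessions} at the end of rounds of its
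choice. In a session the user states all the criteria she is aware of.

\begin{thm}\label{thm:growing}
Under growing awareness the following hold.
\begin{enumerate}
\item[(a)] The $K$-perceptron with the weights \eqref{eq:kernel} achieves
$(\frac1\pi\ln T+\frac43)\|w^*\|\sqrt T$. The minimax regret lies between
$\frac2\pi\sqrt T\ln T$ and $\frac2\pi\sqrt T\ln T+\frac83\sqrt T$.
\item[(b)] For users with at most $m\le T$ criteria, the minimax regret is
$\Theta(\sqrt T\log(2m))$. It is attained by Algorithm~\ref{alg} with $O(T)$
models, without knowledge of $m$.
\item[(c)] With at most $\nu$ critique sessions, where $1\le\nu\le T/2$, the
minimax regret is $\Theta(\sqrt T\log(T/\nu))$.
\item[(d)] The ordinary preference perceptron has worst-case regret
$\Omega(T^{3/4})$.
\end{enumerate}
\end{thm}

By (c), even $T^{0.99}$ sessions improve the worst-case regret by only a
constant factor. By (a) and (d), reweighting the past edits improves on the
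perceptron by a polynomial factor, with no extra effort from the user.

Under a natural condition, the upper bounds also hold for the utility
$u^*=\sum_iw_i^*\rho_i$ that she would have if fully aware. Suppose that the
criteria she has yet to discover are penalties, that is, $w_i^*\rho_i\le0$ on
the catalogues. Suppose also that she discovers a penalty as soon as a
recommendation incurs it. Then $u^t\ge u^*$ and $u^t(x^t)=u^*(x^t)$, so the
regret under $u^*$ is at most $\Reg_T$.

\paragraph{Context-specific awareness.}
Critiques matter much more when criteria come to mind only in some situations,
such as winter trips with children.

\begin{thm}\label{thm:context}
\begin{enumerate}
\item[(a)] Fix $k\ge2$ and let the triggers be the indicators of halfspaces in
$\bbR^k$. For the worst sequence of $T$ contexts, the minimax regret is
$\Theta(T^{1-1/(2k)})$. If criteria are stated, it is $O(\sqrt{T\log T})$. The
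constants depend only on $k$.
\item[(b)] Let the triggers be the monotone conjunctions on $\{0,1\}^n$, and
let every context occur $T/2^n$ times. The minimax regret is exactly
$2(\varphi/\sqrt2)^n\sqrt T$, where $\varphi=(1+\sqrt5)/2$. If criteria are
stated, it is $O(\sqrt{nT})$.
\end{enumerate}
\end{thm}

\section{Conclusion}

We have shown that the cost of learning from a user with changing, unspoken
criteria is the nuclear norm of her weight matrix. The worst case over a family
of triggers is a factorization norm, and is attained by a reweighted
perceptron. A designer can compare this norm with $\sqrt{T\log N}$ to see when
critiques are sure to improve the worst-case guarantee.

The results have limits. Criteria must be linear in the embedding. The lower
bounds use dimension at least $T$, and are matched for $\alpha=1$. The largest
separations involve users with many criteria. Theorem~\ref{thm:universal} is
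not computationally efficient for general $\calA$. An efficient version of it,
and sharp rates in low dimension, remain open.

\appendix
\section{Appendix A: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:minimax}}

Throughout the appendices, $D$ is the $T\times d$ matrix with rows $\Delta_t$.
These have norm at most $1$. By the definition of the slacks,
$$\alpha\Reg_T=2RG+\sum_t\xi^t,\qquad\text{where } G=\ip{WV}{D}.$$
To achieve $U$ it therefore suffices to ensure $G\le U$. All our learners
maximize some $\ip{\theta^t}{\phi(x)}$ over $\calX^t$, and so satisfy
\begin{equation}\label{eq:opt}
\ip{\theta^t}{\Delta_t}\le0 .
\end{equation}

\paragraph{Theorem~\ref{thm:lower}.}
We may take $d=T$. Let $W=P\Sigma Q^\top$ be a thin singular value
decomposition. For $\sigma\in\{\pm1\}^T$ put $V=QP^\top\diag(\sigma)$, which has
operator norm at most $1$. The catalogue of round $t$ has two items, with
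embeddings $\pm Re_t$. Since $WV=P\Sigma P^\top\diag(\sigma)$, their utilities
are $\pm R\sigma_tg_t$, where
$$g_t=(P\Sigma P^\top)_{tt}\ge0,\qquad\sum_tg_t=\|W\|_* .$$
The user replies with the item $\sigma_tRe_t$, so she is precise. What the
learner has seen before recommending in round $t$ depends on $\sigma$ only
through $\sigma_1,\dots,\sigma_{t-1}$.

Against a deterministic learner, choose each $\sigma_t$ in turn to be opposite
to the recommendation. Round $t$ then costs $2Rg_t$. Against a randomized
learner, choose $\sigma$ uniformly. Round $t$ then costs $Rg_t$ in expectation,
and some $\sigma$ is at least as bad as the average. \qed

\paragraph{Theorem~\ref{thm:minimax}.}
The lower bounds follow from Theorem~\ref{thm:lower}, with one criterion of
weight $\sqrt{p_a}$ for each $a\in\calA$. The upper bound takes two steps.

(i) Suppose that $K\succeq0$ and $aa^\top\preceq\beta K$ for every trigger $a$.
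Then $a=K^{1/2}y$ for some $y$ with $\|y\|^2\le\beta$. Hence $W=K^{1/2}Y$ with
$\|Y\|_F\le\sqrt\beta\|w^*\|$. As $\|YV\|_F\le\|Y\|_F$, we get
\begin{equation}\label{eq:factor}
\ip{WV}D\le\sqrt\beta\,\|w^*\|\,\|K^{1/2}D\|_F,\qquad
\|W\|_*\le\|w^*\|\sqrt{\beta\tr K}.
\end{equation}
For the $K$-perceptron, \eqref{eq:opt} gives
$$\|K^{1/2}D\|_F^2=\sum_t\big(K_{tt}\|\Delta_t\|^2+2\ip{\theta^t}{\Delta_t}\big)\le\tr K .$$
It therefore achieves $\|w^*\|\sqrt{\beta\tr K}$.

(ii) Let $C=\sum_ap_aaa^\top$ for the optimal $p$, and work in the span of
$\calA$. There the matrix $C'$ of the uniform distribution satisfies
$C'\succeq cI$ for some $c>0$. If $C$ were singular, the objective at
$(1-\epsilon)C+\epsilon C'$ would be at least
$\sqrt{1-\epsilon}\,\Gamma+\sqrt{c\epsilon}$, which exceeds $\Gamma$ for small
$\epsilon$. So $C$ is invertible and the objective is differentiable at $C$.
Its derivative towards $aa^\top$ is
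$\frac12\tr(C^{-1/2}(aa^\top-C))$, and this cannot be positive. Thus
$a^\top K^{-1}a\le\tr K=\Gamma$, that is, $aa^\top\preceq\Gamma K$. Step (i)
with $\beta=\Gamma$ completes the proof. \qed

\section{Appendix B: Proof of Theorem~\ref{thm:universal}}

There are three steps. We show that no model correlates much with the edits,
approximate $W$ by a few of its own triggers, and sum over scales.

(i) \emph{A bound for every model.} This step applies to any collection of
models. Fix one, and let $B$ be the matrix with rows $b^t$. We claim that at the
end of the run, when $S=B^\top D$ and $A=I+B^\top B$,
\begin{equation}\label{eq:self}
\tr(S^\top A^{-1}S)\le2\ln(1/\pi)+\ln\det A .
\end{equation}
Consider one round. Let $A$, $S$ and $\Phi$ be the values before it, and let
primes denote the values after it. Put
$$\lambda=b^\top A^{-1}b,\qquad\kappa=\frac1{1+\lambda},\qquad y=S^\top A^{-1}b .$$
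The Sherman--Morrison formula gives
$A'^{-1}=A^{-1}-\kappa A^{-1}bb^\top A^{-1}$. Also $\det A'=\det A/\kappa$, and
the vector computed by the algorithm is $h=\kappa y$. Since
$S'=S+b\Delta^\top$, the quantity $\tr(S^\top A^{-1}S)$ increases by
$$2\ip y\Delta+\lambda\|\Delta\|^2-\kappa\|y+\lambda\Delta\|^2
=(1-\kappa)\|\Delta\|^2+2\ip h\Delta-\|h\|^2/\kappa .$$
Using $\kappa e^{1-\kappa}\le1$ and $\kappa\le1$, we obtain
$\Phi'\le\Phi\exp(\ip h\Delta-\|h\|^2/2)$. By convexity of the exponential on
$[-\|h\|,\|h\|]$,
$$e^{\ip h\Delta}\le\cosh\|h\|+\frac{\sinh\|h\|}{\|h\|}\ip h\Delta .$$
Since $\cosh r\le e^{r^2/2}$, summing over the models gives
$$\sum_j\pi_j\Phi_j'\le\sum_j\pi_j\Phi_j+\ip{\theta^t}{\Delta_t}.$$
By \eqref{eq:opt} this sum never increases, and it starts at a value of at most
$1$. Hence $\Phi_j\le1/\pi_j$ throughout, which is \eqref{eq:self}.

Now take a model from \eqref{eq:models}, given by a tuple $J$ of $k$ triggers.
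Let $M_J$ be the $T\times k$ matrix of their values, so that $B=TM_J$. By
Hadamard's inequality, the right side of \eqref{eq:self} is at most
$2k\ln(2N)+k\ln(1+T^3)\le k\Lambda$, where $\Lambda=3\ln(2TN)$. For any
$C\in\bbR^{k\times m}$ we have $\ip{M_JCV}D=\ip{A^{1/2}CV/T}{A^{-1/2}S}$. The
Cauchy--Schwarz inequality and $\|V\|_{op}\le1$ give
\begin{equation}\label{eq:level}
\ip{M_JCV}{D}\le\sqrt{k\Lambda}\,\big(\|M_JC\|_F^2+T^{-2}\|C\|_F^2\big)^{1/2}.
\end{equation}

(ii) \emph{Approximation by a few triggers.} By scaling, assume $\|w^*\|=1$.
Let $s_j$ be the singular values of $W$. For $\mu>0$ put
$n(\mu)=\sum_js_j^2/(s_j^2+\mu)$. We claim that there are a set $H$ of at most
$T$ criteria and a matrix $C$ such that $E=W-M_HC$ satisfies
\begin{equation}\label{eq:select}
|H|+\|E\|_F^2/\mu+\|C\|_F^2\le3n(\mu).
\end{equation}
Here the columns of $M_H$ are the triggers of the criteria in $H$.

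Let $W_i$ be column $i$ of $W$. Let $\delta_H$ be the Gram determinant of the
columns in $H$, with $\delta_\emptyset=1$. Draw $H$ with probability
$\mu^{-|H|}\delta_H/Z$, where
$$Z=\det(I+W^\top W/\mu)=\prod_j(1+s_j^2/\mu).$$
The chosen columns are linearly independent, so $|H|\le T$. Moreover
$\bbE|H|=-\mu\,\partial_\mu\ln Z=n(\mu)$.

Write the orthogonal projection of $W_i$ on their span as
$\sum_{j\in H}\gamma_{ji}W_j$, and set $C_{ji}=w_j^*\gamma_{ji}$. Then $M_HC$ is
the projection of $W$. For $i\notin H$, the squared distance of $W_i$ from the
span is $\delta_{H+i}/\delta_H$. Therefore
$$\bbE\|E\|_F^2=\frac1Z\sum_H\sum_{i\notin H}\mu^{-|H|}\delta_{H+i}=\mu\,\bbE|H|=\mu\,n(\mu).$$

To bound $C$, fix $j\in H$. If $i\in H-j$ then $\gamma_{ji}=0$. Otherwise, the
distance of $W_i$ from the span of the columns in $H-j$ is at least
$|\gamma_{ji}|$ times that of $W_j$. This means
$\gamma_{ji}^2\delta_H\le\delta_{H'}$, where $H'=H-j+i$. The triple $(H',i,j)$
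determines $H$, and we have $i\in H'$ and $|H'|=|H|$. Consequently
$$\bbE\|C\|_F^2\le\frac1Z\sum_{H'}\mu^{-|H'|}\delta_{H'}\sum_{i\in H'}\sum_{j=1}^m(w_j^*)^2=n(\mu).$$
The left side of \eqref{eq:select} thus has expectation at most $3n(\mu)$, which
proves the claim.

(iii) \emph{Summing over scales.} For $\ell\ge0$ let $\mu_\ell=4^\ell/T^2$ and
$n_\ell=n(\mu_\ell)$, and take $H_\ell,C_\ell,E_\ell$ from \eqref{eq:select}.
As $\mu_\ell\ge T^{-2}$,
$$|H_\ell|\le3n_\ell,\qquad\|E_\ell\|_F^2+T^{-2}\|C_\ell\|_F^2\le3\mu_\ell n_\ell .$$
The $n_\ell$ decrease to $0$, so eventually $H_\ell=\emptyset$ and $E_\ell=W$.
Hence $W=E_0+\sum_{\ell\ge0}(E_{\ell+1}-E_\ell)$, with finitely many nonzero
terms.

Each nonzero difference equals $M_JC$, where $J$ concatenates the triggers of
$H_\ell$ and $H_{\ell+1}$, and $C$ stacks $C_\ell$ on $-C_{\ell+1}$. The length
of $J$ is at most $\min(2T,6n_\ell)$, so $J$ is one of the models. By
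\eqref{eq:level} and the triangle inequality,
$$\ip{(E_{\ell+1}-E_\ell)V}D\le\sqrt{6n_\ell\Lambda}\,\Big(\sqrt{3\mu_\ell n_\ell}+\sqrt{12\mu_\ell n_\ell}\Big)
=9\sqrt{2\Lambda}\,\sqrt{\mu_\ell}\,n_\ell .$$
The numbers $\sqrt{\mu_\ell}$ double at each step. Summing two geometric series
for each singular value gives
$$\sum_\ell\sqrt{\mu_\ell}\,n_\ell\le\sum_j\sum_\ell\min\Big(\sqrt{\mu_\ell},\frac{s_j^2}{\sqrt{\mu_\ell}}\Big)\le4\|W\|_* .$$
Finally $n_0\le T$, so $\ip{E_0V}D\le\|E_0\|_F\sqrt T\le\sqrt3$. Altogether
$G\le36\sqrt{6\ln(2TN)}\,\|W\|_*+\sqrt3$, and $36\sqrt6<90$. \qed

\section{Appendix C: Proof of Proposition~\ref{prop:named}}

Let $\tau_i$ be the first round in which criterion $i$ is active. Criteria that
are never active can be ignored. Since $\sum_i\ip{v_i}{\Delta_t}^2\le1$, the
terms $W_{ti}\ip{v_i}{\Delta_t}$ of $G$ with $t=\tau_i$ sum to at most
$$\sum_t\Big(\sum_{i:\tau_i=t}(w_i^*)^2\Big)^{1/2}\le\|w^*\|\sqrt T .$$

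For the remaining terms, let $y_t=(a(z^t))_{a\in\calA}$. For each stated
criterion, the learner keeps the sum $S_i\in\bbR^N$ of
$\ip{v_i}{\Delta_s}y_s$ over the past rounds $s>\tau_i$. Let $q=2+2\ln N$ and
$F(S)=\|S\|_q^2$. We use the standard smoothness inequality for $q\ge2$,
$$F(S+y)\le F(S)+\ip{\nabla F(S)}y+(q-1)\|y\|_q^2 .$$
The learner uses $\theta^t=\sum_i\ip{\nabla F(S_i)}{y_t}\,v_i$, summed over the
stated criteria. Since $\|y_t\|_q^2\le N^{2/q}\le e$, in round $t$ the sum
$\sum_iF(S_i)$ grows by at most $\ip{\theta^t}{\Delta_t}+e(q-1)\le e(q-1)$. The
remaining terms of $G$ therefore sum to
$$\sum_iw_i^*\,(S_i)_{a_i}\le\|w^*\|\Big(\sum_iF(S_i)\Big)^{1/2}\le\|w^*\|\sqrt{e(q-1)T},$$
as required. \qed

\section{Appendix D: Proof of Theorem~\ref{thm:growing}}

Let $U_n$ be the $n\times n$ lower triangular matrix of ones. Its columns are
the step triggers. Its singular values are
$\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}$ for $j=1,\dots,n$ \citep[see][]{huu}.
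The $j$th is at least $n/(\pi j)$, so
\begin{equation}\label{eq:tri}
\|U_n\|_*\ge\frac n\pi\ln(n+1).
\end{equation}

\paragraph{Part (a).}
Let $L$ be lower triangular with $L_{ts}=c_{t-s}$. Since
$\sum_kc_kx^k=(1-x)^{-1/2}$, we have $L^2=U_T$. Also $K=LL^\top$. By Wallis'
inequality $c_k^2\le1/(\pi k)$, every row and column of $L$ has squared norm at
most
$$\beta_T:=\sum_{k<T}c_k^2\le1+\frac{1+\ln T}\pi\le\frac{\ln T}\pi+\frac43 .$$
Thus $K_{tt}\le\beta_T$, and $a_\tau=L(Le_\tau)$ satisfies
$a_\tau a_\tau^\top\preceq\beta_TK$. Step (i) of the proof of
Theorem~\ref{thm:minimax} gives the upper bound. For the lower bound, apply
Theorem~\ref{thm:lower} and \eqref{eq:tri} to $W=U_T/\sqrt T$.

\paragraph{Part (b).}
For the lower bound, let $m$ criteria of weight $m^{-1/2}$ appear at intervals
of $h=\lfloor T/m\rfloor$ rounds, starting in round $1$. The first $mh$ rows of
$W$ are those of $U_m/\sqrt m$, each repeated $h$ times. Hence
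$\|W\|_*\ge\sqrt{mh}\,\ln(m+1)/\pi$, and $mh\ge T/2$.

For the upper bound we may assume that $T$ is a power of two, by appending
rounds with $\Delta_t=0$. Level $\ell\in\{0,\dots,\log_2T\}$ consists of the
$2^\ell$ dyadic intervals of length $T2^{-\ell}$. Each such interval $J$ gives a
scalar model $b^t=\mathbf1[t\in J]/\sqrt{|J|}$ of prior weight $4^{-\ell-1}$.
Each level gives one more model, of prior weight $2^{-\ell-2}$, whose
coordinates are its $2^\ell$ scalar models. All these models have
$B^\top B=I$. Writing $S_J=\sum_{t\in J}\Delta_t$, we get from \eqref{eq:self}
$$\|S_J\|^2=O\big((\ell+1)T2^{-\ell}\big),\qquad\sum_{J\text{ in level }\ell}\|S_J\|^2=O(T).$$

The rounds in which a criterion is active form a disjoint union of dyadic
intervals, at most one from each level. Let $f_J$ be the sum of $w_i^*v_i$ over
the criteria that use $J$. Then $G=\sum_J\ip{f_J}{S_J}$. Within a level,
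$\sum_J\|f_J\|^2\le\|w^*\|^2$ and at most $m$ of the $f_J$ are nonzero. By the
Cauchy--Schwarz inequality,
$$G=O\Big(\|w^*\|\sqrt T\sum_{\ell\ge0}\min\big\{1,\sqrt{m(\ell+1)2^{-\ell}}\big\}\Big)
=O\big(\|w^*\|\sqrt T\log(2m)\big).$$

\paragraph{Part (c).}
For the upper bound, split the rounds into $\nu$ blocks of length at most
$h=\lceil T/\nu\rceil$, and hold a session after each block. Let $K$ be block
diagonal, with the weights \eqref{eq:kernel} restarted in each block. For a
stated criterion, let $S_i$ be the sum of $\ip{v_i}{\Delta_s}$ over the rounds
since it was first stated. The learner uses
$$\theta^t=\beta_h^{-1}\sum_{s<t}K_{ts}\Delta_s+\sum_{i\text{ stated}}S_iv_i .$$
In round $t$, the quantity
$\beta_h^{-1}\sum_{r,s\le t}K_{rs}\ip{\Delta_r}{\Delta_s}+\sum_iS_i^2$ grows by
at most $2\ip{\theta^t}{\Delta_t}+2\le2$. Both of its parts are nonnegative, so
each ends at a value of at most $2T$. Split every trigger into its part inside
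the block where it switches on, and the rest. By \eqref{eq:factor}, the first
parts contribute at most $\beta_h\|w^*\|\sqrt{2T}$ to $G$. The second parts
contribute $\sum_iw_i^*S_i\le\|w^*\|\sqrt{2T}$.

For the lower bound, take $2\nu$ blocks of length $h=\lfloor T/(2\nu)\rfloor$,
and give any remaining rounds one-item catalogues. In each block use the
construction of Theorem~\ref{thm:lower} for $U_h/\sqrt{2\nu h}$, with new
criteria, new coordinates and independent uniform signs. Then $\|w^*\|=1$ and
$\|V\|_{op}\le1$. Earlier criteria stay active, but vanish on later catalogues.
A session reveals nothing about the signs of later blocks. So, given any
history with no session yet in the current block, round $t$ costs $g_t$ in
expectation. On every run, at least $\nu$ blocks contain no session. By
\eqref{eq:tri}, the expected regret is at least
$$\nu\,\frac{\|U_h\|_*}{\sqrt{2\nu h}}\ge\frac1\pi\sqrt{\frac{\nu h}2}\,\ln(h+1)=\Omega\big(\sqrt T\log(T/\nu)\big).$$

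\paragraph{Part (d).}
It suffices to treat $T=3k^2$. Up to scale, the perceptron uses
$\theta^t=\sum_{s<t}\Delta_s$. In the first $k^2$ rounds the items are
$\pm e_t$. The user is aware of no criterion and replies with the item that was
not recommended. After these rounds $\|\theta\|=k$. Put $v_1=-\theta/k$, and
extend it to an orthonormal system $v_1,\dots,v_{k+1}$.

There follow $k$ phases of $2k$ rounds. Criterion $i$, of weight $k^{-1/2}$,
becomes active at the start of phase $i$. Divide the quarter circle of radius
$k$ from $-kv_i$ to $-kv_{i+1}$ into $2k$ equal chords, each of length less than
$1$. For each chord $\Delta$ in turn, offer the items $\pm\Delta$. The vector
$\theta^t$ is the starting point of the chord, so $\ip{\theta^t}\Delta<0$ and
the perceptron recommends $-\Delta$. The chord has a positive component along
$v_i$ and none along $v_1,\dots,v_{i-1}$. The user therefore replies with
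$+\Delta$, which moves $\theta$ to the end of the chord. The components along
$v_i$ sum to $k$, so the phase costs $2\sqrt k$. The total regret is
$2k^{3/2}=2(T/3)^{3/4}$. \qed

\section{Appendix E: Proof of Theorem~\ref{thm:context}}

On the given contexts there are $O(T^k)$ distinct triggers in (a) and $2^n$ in
(b). The bounds for stated criteria thus follow from
Proposition~\ref{prop:named}. By Theorem~\ref{thm:minimax}, it remains to
compute $\Gamma$.

\paragraph{Part (a).}
(i) For the upper bound we use the packing lemma \citep{haussler,matousek}.
Suppose that a set system has $O(r^k)$ distinct traces on any $r$ points. The
lemma states that, under any probability measure on its finite ground set, a
subfamily whose pairwise symmetric differences have measure at least $\epsilon$
has size $O(\epsilon^{-k})$.

Let $\|w^*\|=1$. Take the criteria as the ground set, with masses $(w_i^*)^2$,
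and take the sets of criteria that are active in the various rounds. Any $r$
halfspaces produce $O(r^k)$ membership patterns, so the lemma applies. The
measure of a symmetric difference is the squared distance between two rows of
$W$. Taking a maximal packing, we find for every $j$ at most $j$ rows such that
each row is within squared distance $O(j^{-1/k})$ of one of them. This gives an
approximation of rank at most $j$, so $\sum_{i>j}s_i^2=O(Tj^{-1/k})$. Together
with $s_1\le\sqrt T$, it implies $s_j=O(\sqrt T\,j^{-1/2-1/(2k)})$. Summing over
$j\le T$ gives $\Gamma=O(T^{1-1/(2k)})$.

(ii) The lower bound follows the approach of \citet{alexander} to halfspace
discrepancy. Below, $c$ denotes positive constants that depend only on $k$.
Take $T$ contexts in the unit ball, at mutual distances at least $h=cT^{-1/k}$.
Draw a halfspace with a uniform unit normal and an offset uniform in $[-1,1]$.
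It separates $z$ from $z'$ with probability $c\|z-z'\|$. Let
$C=\bbE\,aa^\top$. By rotation invariance and scaling,
$\|z\|=c\int(1-\cos\ip\omega z)\|\omega\|^{-k-1}d\omega$. For $q\in\bbR^T$ with
$\sum_tq_t=0$ we therefore have
$$q^\top Cq=-c\sum_{s,t}q_sq_t\|z^s-z^t\|
=c\int_{\bbR^k}\Big|\sum_tq_te^{-i\ip\omega{z^t}}\Big|^2\|\omega\|^{-k-1}\,d\omega .$$
Fix a smooth nonzero function $\psi$ supported in the open ball of radius $1/2$.
Its Fourier transform decays rapidly, so
$\|\omega\|^{-k-1}\ge c\,h^{k+1}|\hat\psi(h\omega)|^2$. Plancherel's theorem
gives
$$q^\top Cq\ge c\,h^{k+1}\int\Big(\sum_tq_th^{-k}\psi\big((z-z^t)/h\big)\Big)^2dz=c\,h\|q\|^2,$$
because the summands have disjoint supports. Hence at least $T-1$ eigenvalues of
$C$ are at least $ch$, and $\Gamma\ge(T-1)\sqrt{ch}=\Omega(T^{1-1/(2k)})$.

\paragraph{Part (b).}
The value $\Gamma$ is multiplicative under tensor products of trigger families.
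Product distributions in \eqref{eq:gamma} give one inequality. For the other,
take the tensor product of the optimal matrices $K$. By step (ii) of the proof
of Theorem~\ref{thm:minimax}, it satisfies the hypothesis of \eqref{eq:factor}
with $\beta=\tr K=\Gamma_1\Gamma_2$.

For one bit, the triggers are $(1,1)$ and $(0,1)$. With probabilities $p$ and
$1-p$, the matrix in \eqref{eq:gamma} has trace $1+p$ and determinant $p(1-p)$.
Thus
$$\Gamma^2=\max_{0\le p\le1}\Big(1+p+2\sqrt{p(1-p)}\Big)=\frac{3+\sqrt5}2=\varphi^2 .$$
Up to the order of the rounds, the family in (b) is the tensor product of $n$
copies of this family with the single all-ones vector of length $T/2^n$.
Therefore $\Gamma=\varphi^n\sqrt{T/2^n}$. \qed

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{aps} Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. In \emph{NIPS}.
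\bibitem[Alexander(1990)]{alexander} Alexander, R. 1990. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10.
\bibitem[Bennett(1977)]{bennett} Bennett, G. 1977. Schur multipliers. \emph{Duke Mathematical Journal} 44.
\bibitem[Boutilier et~al.(2010)]{brv} Boutilier, C.; Regan, K.; and Viappiani, P. 2010. Simultaneous elicitation of preference features and utility. In \emph{AAAI}.
\bibitem[Cai et~al.(2026)]{cai} Cai, Y.; Gupta, A.; Gupta, V.; et al. 2026. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.
\bibitem[Cavallanti et~al.(2010)]{ccg} Cavallanti, G.; Cesa-Bianchi, N.; and Gentile, C. 2010. Linear algorithms for online multitask classification. \emph{JMLR} 11.
\bibitem[Daniely et~al.(2015)]{dgs} Daniely, A.; Gonen, A.; and Shalev-Shwartz, S. 2015. Strongly adaptive online learning. In \emph{ICML}.
\bibitem[Dasgupta et~al.(2018)]{ddrs} Dasgupta, S.; Dey, A.; Roberts, N.; and Sabato, S. 2018. Learning from discriminative feature feedback. In \emph{NeurIPS}.
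\bibitem[de~la Pe\~na et~al.(2004)]{dkl} de la Pe\~na, V.; Klass, M.; and Lai, T.~L. 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32.
\bibitem[Derezi\'nski et~al.(2020)]{dkm} Derezi\'nski, M.; Khanna, R.; and Mahoney, M. 2020. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{NeurIPS}.
\bibitem[Deshpande et~al.(2006)]{drvw} Deshpande, A.; Rademacher, L.; Vempala, S.; and Wang, G. 2006. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2.
\bibitem[Edmonds et~al.(2020)]{enu} Edmonds, A.; Nikolov, A.; and Ullman, J. 2020. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}.
\bibitem[Fichtenberger et~al.(2023)]{fhu} Fichtenberger, H.; Henzinger, M.; and Upadhyay, J. 2023. Constant matters: fine-grained error bound on differentially private continual observation. In \emph{ICML}.
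\bibitem[Grove et~al.(2001)]{gls} Grove, A.; Littlestone, N.; and Schuurmans, D. 2001. General convergence results for linear discriminant updates. \emph{Machine Learning} 43.
\bibitem[Gupta et~al.(2026)]{gupta} Gupta, A.; Guruganesh, G.; Lin, H.; Mirrokni, V.; Paes Leme, R.; and Woodruff, D. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.
\bibitem[Haussler(1995)]{haussler} Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69.
\bibitem[Henzinger et~al.(2023)]{huu} Henzinger, M.; Upadhyay, J.; and Upadhyay, S. 2023. Almost tight error bounds on differentially private continual counting. In \emph{SODA}.
\bibitem[Jacobsen and Orabona(2024)]{jo} Jacobsen, A., and Orabona, F. 2024. An equivalence between static and dynamic regret minimization. In \emph{NeurIPS}.
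\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp} Kwapie\'n, S., and Pe{\l}czy\'nski, A. 1970. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica} 34.
\bibitem[Matou\v{s}ek(1999)]{matousek} Matou\v{s}ek, J. 1999. \emph{Geometric Discrepancy}, Chapter 5. Springer.
\bibitem[Matou\v{s}ek et~al.(2020)]{mnt} Matou\v{s}ek, J.; Nikolov, A.; and Talwar, K. 2020. Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}.
\bibitem[Payne et~al.(1993)]{payne} Payne, J.; Bettman, J.; and Johnson, E. 1993. \emph{The Adaptive Decision Maker}. Cambridge University Press.
\bibitem[Sakaue(2026)]{sakaue} Sakaue, S. 2026. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
\bibitem[Shivaswamy and Joachims(2015)]{sj} Shivaswamy, P., and Joachims, T. 2015. Coactive learning. \emph{JAIR} 53.
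\bibitem[Slovic(1995)]{slovic} Slovic, P. 1995. The construction of preference. \emph{American Psychologist} 50.
\bibitem[Teso et~al.(2017)]{tdp} Teso, S.; Dragone, P.; and Passerini, A. 2017. Coactive critiquing: elicitation of preferences and features. In \emph{AAAI}. arXiv:1612.01941.
\bibitem[Zhang et~al.(2018)]{zlz} Zhang, L.; Lu, S.; and Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. In \emph{NeurIPS}.
\bibitem[Zhang et~al.(2023)]{zcp} Zhang, Z.; Cutkosky, A.; and Paschalidis, I. 2023. Unconstrained dynamic regret via sparse coding. In \emph{NeurIPS}.
\end{thebibliography}

\end{document}
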